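# A short proof of the strict outer Γ-convexity of boundedly perturbed strictly convex quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f(x)=x^TAx+b^Tx$, where $A$ is symmetric and positive definite, and let $|p|\le s$ on a convex set $D\subset\mathbb R^n$, where $0<s<+\infty$. Phu and Pho proved that $\tilde f=f+p$ is strictly outer $\Gamma$-convex on $D$ for $\Gamma=\{z\mid z^TAz\le 8s\}$. We give a short proof of this theorem, with the same $\Gamma$ and no further assumption. It averages two instances of a support inequality that is read off from Taylor's formula for $f$. The same inequality gives short proofs of their results on global optimal solutions, stability and generalized subdifferentiability. We also show that, for $D=\mathbb R^n$, this $\Gamma$ is the smallest balanced set that works for all such $p$.

**Keywords:** Quadratic function; Bounded perturbation; Outer $\Gamma$-convexity; Support inequality; Global minimizer; Stability

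**AMS Subject Classification:** 52A01, 90C20, 90C26, 90C31

## 1. Introduction

Fix a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$, a vector $b\in\mathbb R^n$ and a nonempty convex set $D\subset\mathbb R^n$, closed or not. Put $f(x):=x^TAx+b^Tx$ and consider the two problems

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in D,$$

$$(\tilde P)\qquad \text{minimize } \tilde f(x):=f(x)+p(x)\quad\text{subject to } x\in D.$$

Our standing assumption on $p:\mathbb R^n\to\mathbb R$ is

$$\sup_{x\in D}|p(x)|\le s,\qquad 0<s<+\infty. \tag{1.1}$$

No continuity of $p$ is required.

Such a function $\tilde f$ need not be convex, but it keeps a rough form of convexity. The relevant notions are outer $\gamma$-convexity, due to Phu and An [5], and its extension to outer $\Gamma$-convexity, due to Phu [3]. Bounded perturbations of convex functions are studied in [2] and [4]. For the quadratic case, Phu and Pho measured the roughness by a Euclidean radius in [6] and, more precisely, by an ellipsoid in [7]. The purpose of this note is to simplify the proof of the latter result, Theorem 2.2 of [7]. The proof given there is the only earlier one known to us. We know [2], [4] and [6] only through abstracts and citations.

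Section 2 contains the new proof. Let $\Gamma\subset\mathbb R^n$ be balanced, i.e., $t\Gamma\subset\Gamma$ for $|t|\le1$, and write $x_\lambda:=(1-\lambda)x_0+\lambda x_1$. Following [3] and [7], we call $\tilde f$ *strictly outer $\Gamma$-convex* on $D$ if every pair $x_0,x_1\in D$ with $x_0-x_1\notin\Gamma$ admits a closed set $\Lambda$, $\{0,1\}\subset\Lambda\subset[0,1]$, for which

$$[x_0,x_1]\subset\{x_\lambda\mid\lambda\in\Lambda\}+\tfrac12\Gamma \tag{1.2}$$

and

$$\tilde f(x_\lambda)<(1-\lambda)\tilde f(x_0)+\lambda\tilde f(x_1)\quad\text{for all }\lambda\in\Lambda\setminus\{0,1\}. \tag{1.3}$$

Theorem 2.2 states that this holds for the set $\Gamma=M(2s)$ defined in (2.1).

The proof in [7] scales $x_0-x_1$ to the boundary of $M(2s)$ and places two auxiliary points around $x_\lambda$. It bounds $f$ at both by strict convexity, evaluates a convexity modulus between them, and combines these relations. We need no scaling and no auxiliary points: we expand $f$ at $x_\lambda$ and average over the two endpoints.

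The ingredients are known. Averaging a support inequality is the classical proof of Jensen's inequality; for its version with quadratic supports of strongly convex functions, see Merentes and Nikodem [1]. Our set $\Lambda$ is that of [7], described by distances. A form of the support inequality also appears at the end of [7], in the proof of Theorem 5.1, where it is deduced from the stability analysis; see also [6]. Our contribution is to observe that this inequality can be placed first, where it costs one line, and that the main theorem then follows at once.

Sections 3–5 are not needed for Theorem 2.2. They show that the same order shortens other proofs of [7]. A point $x^*\in D$ is a *$\Gamma$-minimizer* or a *$\Gamma$-infimizer* of $\tilde f$ if, respectively,

$$\tilde f(x^*)=\inf_{x\in(x^*+\Gamma)\cap D}\tilde f(x)\qquad\text{or}\qquad\liminf_{x\in D,\,x\to x^*}\tilde f(x)=\inf_{x\in(x^*+\Gamma)\cap D}\tilde f(x).$$

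Taking the infimum over all of $D$ defines *global minimizers* and *global infimizers*. The lower limit allows $x=x^*$, so global minimizers are global infimizers. Section 3 shows that $M(2s)$-local solutions are global and bounds the difference of two global ones. Section 4 compares them with the minimizer of $(P)$, when it exists. Section 5 treats generalized subdifferentiability.

We write $\|\cdot\|$ for the Euclidean norm, $\lambda_{\min}$ for the smallest eigenvalue of $A$, and

$$\|z\|_A:=\sqrt{z^TAz},\qquad r:=\sqrt{2s},\qquad [x_0,x_1]:=\{x_\lambda\mid0\le\lambda\le1\}.$$

Since $A$ is positive definite, $\|\cdot\|_A$ is a norm.

## 2. Outer Γ-convexity

The set $M(\delta)$, $\delta>0$, is defined in [7] by

$$\begin{aligned}
h_1(\mu,z)&:=\inf_{x\in\mathbb R^n}\Big(\tfrac12\big(f(x)+f(x+\mu z)\big)-f\big(x+\tfrac\mu2z\big)\Big),\\
m(\delta,z)&:=\inf\{\mu>0\mid h_1(\mu,z)>\delta\},\\
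M(\delta)&:=\{\mu z\mid z\in\mathbb R^n,\ |\mu|\le m(\delta,z)\}.
\end{aligned}\tag{2.1}$$

The only fact about $f$ needed for the main theorem is Taylor's formula

$$f(y)=f(x)+\nabla f(x)^T(y-x)+\|y-x\|_A^2,\qquad \nabla f(x)=2Ax+b. \tag{2.2}$$

Part (a) below, which is also in [7], translates (2.1) into our notation. Part (b) is the support inequality.

**Proposition 2.1**

(a) $M(2s)=\{z\in\mathbb R^n\mid\|z\|_A\le2r\}$.

(b) *Under (1.1), all $x,y\in D$ satisfy*

$$\tilde f(y)\ge\tilde f(x)+\nabla f(x)^T(y-x)+\|y-x\|_A^2-r^2. \tag{2.3}$$

*Proof* (a) Expand $f(x)$ and $f(x+\mu z)$ at $x+\frac\mu2z$ by (2.2). The linear terms cancel, leaving $h_1(\mu,z)=\frac14\mu^2\|z\|_A^2$. So for $z\ne0$ we have $m(2s,z)=2r/\|z\|_A$, and $|\mu|\le m(2s,z)$ means $\|\mu z\|_A\le2r$. The vector $z=0$ contributes only the origin.

(b) Add $p(y)\ge p(x)-2s$ to (2.2). $\square$

**Theorem 2.2** (Phu and Pho [7]) *Under (1.1), the function $\tilde f=f+p$ is strictly outer $\Gamma$-convex on $D$ for $\Gamma=M(2s)$.*

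*Proof* Let $x_0,x_1\in D$ and $x_0-x_1\notin\Gamma$, i.e., $\|x_0-x_1\|_A>2r$. Take the closed set

$$\Lambda:=\{0,1\}\cup\{\lambda\in[0,1]\mid\|x_0-x_\lambda\|_A\ge r,\ \|x_1-x_\lambda\|_A\ge r\}. \tag{2.4}$$

If $\lambda\in[0,1]\setminus\Lambda$, then $x_\lambda$ is within $A$-distance $r$ of an endpoint, so $x_\lambda\in\{x_0,x_1\}+\frac12\Gamma$. As $0\in\Gamma$, this gives (1.2).

If $\lambda\in\Lambda\setminus\{0,1\}$, both distances in (2.4) are at least $r$, and one exceeds $r$ because their sum is $\|x_0-x_1\|_A>2r$. Hence, by (2.3),

$$\tilde f(x_i)\ge\tilde f(x_\lambda)+\nabla f(x_\lambda)^T(x_i-x_\lambda),\qquad i=0,1,$$

strictly for at least one $i$. Add these inequalities with the positive weights $1-\lambda$ and $\lambda$. The gradient terms cancel, since $(1-\lambda)x_0+\lambda x_1=x_\lambda$, and what remains is (1.3). $\square$

This argument uses only the inequality "$\ge$" in (2.2). It therefore applies to any function $f:D\to\mathbb R$ for which there are a norm $N$ and vectors $\eta(x)$ with

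$$f(y)\ge f(x)+\eta(x)^T(y-x)+N(y-x)^2\quad\text{for all }x,y\in D.$$

The conclusion then holds for $\Gamma=\{z\mid N(z)\le2r\}$.

We return to quadratic $f$. For sufficiently large $D$, the smallest Euclidean ball that can serve as $\Gamma$ is determined in [7]. A variant of example (3.19) of that paper settles the question among all balanced sets when $D=\mathbb R^n$.

**Proposition 2.3** *Let $D=\mathbb R^n$ and $p(x)=\max\{s-\|x\|_A^2,\,-s\}$, so that (1.1) holds. If $\tilde f$ is strictly outer $\Gamma$-convex for a balanced set $\Gamma$, then $M(2s)\subset\Gamma$.*

*Proof* Suppose $z\in M(2s)\setminus\Gamma$, and take $x_0=\frac12z$, $x_1=-\frac12z$. On $[x_0,x_1]$ we have $\|x\|_A^2\le2s$, so $\tilde f(x)=b^Tx+s$ is affine there. Thus (1.3) forces $\Lambda=\{0,1\}$. Then (1.2), applied to the midpoint $0$, gives $z\in\Gamma$ or $-z\in\Gamma$. Since $\Gamma$ is balanced, this is a contradiction. $\square$

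## 3. Global minimal solutions

By (1.1) and the positive definiteness of $A$, the function $\tilde f$ is bounded below on $D$. All infima in this section are therefore finite. The first result covers Theorems 3.1 and 3.2 of [7].

**Theorem 3.1** *Assume (1.1) and let $\Gamma=M(2s)$. Every $\Gamma$-minimizer of $\tilde f$ is a global minimizer, and every $\Gamma$-infimizer is a global infimizer.*

*Proof* Let $x^*$ be such a point and let $L$ be the infimum of $\tilde f$ on $(x^*+\Gamma)\cap D$. In both cases there is a sequence $u_k\to x^*$ in $D$ with $\tilde f(u_k)\to L$. It suffices to show that $\tilde f(y)\ge L$ whenever $y\in D$ and $d:=\|y-x^*\|_A>2r$.

Fix $\lambda$ with $r/d<\lambda<\min\{2r/d,\,1/2\}$ and put $v_k:=(1-\lambda)u_k+\lambda y\in D$. Then

$$\|v_k-x^*\|_A\to\lambda d<2r,\qquad\|v_k-u_k\|_A\to\lambda d>r,\qquad\|v_k-y\|_A\to(1-\lambda)d>r.$$

So, for large $k$, we have $v_k\in x^*+\Gamma$ and $u_k-y\notin\Gamma$, and $\lambda$ belongs to the set (2.4) of the pair $u_k,y$. By the proof of Theorem 2.2,

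$$L\le\tilde f(v_k)<(1-\lambda)\tilde f(u_k)+\lambda\tilde f(y).$$

Letting $k\to\infty$ gives $L\le\tilde f(y)$. $\square$

The next result covers Theorems 3.3 and 3.4 of [7]. Its proof needs neither a solution of $(P)$ nor a passage to the closure of $D$.

**Theorem 3.2** *Under (1.1), any two global infimizers $\tilde x_0^*,\tilde x_1^*$ of $(\tilde P)$ satisfy $\tilde x_0^*-\tilde x_1^*\in M(2s)$.*

*Proof* Choose sequences $u_k\to\tilde x_0^*$ and $v_k\to\tilde x_1^*$ in $D$ along which $\tilde f$ tends to $L:=\inf_D\tilde f$. Apply (2.3) at $x=\frac12(u_k+v_k)$ with $y=u_k$ and with $y=v_k$, and average. Since $\tilde f(x)\ge L$, we obtain

$$\tfrac14\|u_k-v_k\|_A^2-r^2\le\tfrac12\big(\tilde f(u_k)+\tilde f(v_k)\big)-L\to0.$$

Hence $\|\tilde x_0^*-\tilde x_1^*\|_A\le2r$. $\square$

## 4. Stability

Let $S_s$ denote the set of global infimizers of $(\tilde P)$. If it is nonempty, its Hausdorff distance from a singleton $\{x^*\}$ is $d_H(\{x^*\},S_s)=\sup_{y\in S_s}\|y-x^*\|$. The following statement combines Theorem 4.1, Lemma 4.3 and the estimate of Theorem 4.4 in [7].

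**Theorem 4.1** *Assume (1.1), let $x^*$ be a minimizer of $(P)$, and put $K:=(x^*+\frac12M(2s))\cap D$. Then $S_s\subset K$. If $K$ is closed, then $S_s\ne\emptyset$ and*

$$d_H(\{x^*\},S_s)\le\sqrt{2s/\lambda_{\min}}.$$

*Proof* Since $x^*$ minimizes $f$ on the convex set $D$, we have $\nabla f(x^*)^T(y-x^*)\ge0$ for $y\in D$. Thus (2.3) gives

$$\|y-x^*\|_A^2-r^2\le\tilde f(y)-\tilde f(x^*)\quad\text{for all }y\in D. \tag{4.1}$$

Given $\tilde x^*\in S_s$, let $y\to\tilde x^*$ along a sequence in $D$ on which $\tilde f$ tends to $\inf_D\tilde f$. The right side of (4.1) has a nonpositive limit, so $\|\tilde x^*-x^*\|_A\le r$, i.e., $\tilde x^*\in K$.

By (4.1), $\tilde f>\tilde f(x^*)$ on $D\setminus K$, whence $\inf_K\tilde f=\inf_D\tilde f$. If $K$ is closed, it is compact. A minimizing sequence in $K$ then has a cluster point in $K$, and this point belongs to $S_s$. The estimate follows from $S_s\subset K$ and $\lambda_{\min}\|z\|^2\le\|z\|_A^2$. $\square$

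## 5. Generalized subdifferentiability

The roughly generalized subdifferentiability of $\tilde f$, inequality (5.2) of [7], can now be obtained without any stability result.

**Theorem 5.1** *Assume (1.1), let $x^*\in D$ be arbitrary, and put $\eta:=2Ax^*+b$. Then*

$$\inf_{x'\in(x^*+\frac12M(2s))\cap D}\big(\tilde f(x')-\eta^Tx'\big)\le\tilde f(x)-\eta^Tx\quad\text{for all }x\in D.$$

*Proof* If $\|x-x^*\|_A\le r$, take $x'=x$. Otherwise take $x'=x^*$, for which (2.3) gives $\tilde f(x^*)-\eta^Tx^*<\tilde f(x)-\eta^Tx$. $\square$
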